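# Proportional Participatory Budgeting with Arbitrary Interaction Functions: Polynomial-Time Core Approximation and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participatory budgeting (PB) with project interactions, each voter splits her approved projects into disjoint sets and values each set by a non-decreasing function of how many of its projects are funded. Proportional rules proposed for this model either assume that projects are substitutes or take exponential time.

We give a deterministic polynomial-time rule for arbitrary interaction functions, costs and voter-specific partitions. Its outcome is in the $O(\Delta\log a)$-approximate core: no group can buy a set that all its members prefer, once its budget share is divided by this factor. Here $a$ is the largest number of projects a voter approves, and $\Delta$ measures how much the voters disagree on the sets that are not substitutes. If the voters share a partition, or report only substitutes, then $\Delta=1$. Unless P = NP, the factor is optimal up to an absolute constant whenever $a$ is at least a fixed polynomial in $\Delta$. The lower bound holds already for Fully Justified Representation with unit costs.

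## 1 Introduction

In participatory budgeting, residents vote on a list of projects, and an aggregation rule funds some of them within a budget. A central requirement is proportionality: a group of voters should be served about as well as it could serve itself with its share of the money.

Most proportional rules treat utilities as additive, although projects often interact. A second swimming pool adds little to the first. Half of a cycling route may be useless. A network of shelters may be worth nothing until three are open, and gain nothing from a fourth. The last preference is neither one of substitutes nor one of complements. Residents may also disagree about which projects belong together.

Fairstein, Meir and Gal [8] studied proportionality in this setting. For a partition of the projects shared by all voters, they proposed a polynomial-time variant of the Method of Equal Shares for substitutes. For general interactions they proposed a second variant, whose running time is exponential in the size of the largest part. They asked whether general interactions can be handled in polynomial time, and whether voters can be allowed their own partitions.

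We study both questions for the *core*, which protects every group of voters, cohesive or not. Approximate core outcomes always exist [13]. We determine how well they can be computed, in terms of the largest ballot size $a$ and a disagreement parameter $\Delta$ defined in Section 2.

**Our contribution.**

- We give a deterministic polynomial-time rule, *Price-and-Round*, whose outcome is in the $O(\Delta\log a)$-approximate core of every instance (Theorem 1). Only the budget shares are scaled; utilities are compared exactly. With $m$ projects, the factor is $O(\log m)$ for arbitrary functions on a shared partition, and also for substitutes on voter-specific partitions.

- The same outcome allows the loss to be split into a factor $\gamma$ in budget shares and a factor $\kappa$ in utility, up to one cluster of interacting projects. It suffices that $\gamma\kappa$ exceeds a constant times $\Delta\log a$ (Theorem 2).

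- This whole trade-off is optimal up to an absolute constant, for all fixed $\Delta$ and $a\ge(2\Delta)^{c}$, where $c$ is an absolute constant. Anything better is NP-hard, even for Fully Justified Representation (FJR), unit costs and 0/1 threshold functions (Theorem 3).

- If utilities may not be scaled, a factor $\Omega(\log m)$ is necessary even for substitutes on a shared partition, unless P = NP (Theorem 4). For unrestricted voter-specific partitions, no factor $2^{\log^{1-\varepsilon}m}$ is attainable unless NP has quasi-polynomial-time algorithms (Corollary 1).

These results are asymptotic. The constant in Theorem 1 is large, and we do not propose the rule for practical use.

### 1.1 Related Work

**Project interactions in PB.** The model is due to Jain, Sornat and Talmon [12], who study welfare maximization. Goyal et al. [10] study incentives with interacting projects. Peters, Pierczyński and Skowron [18] show that FJR can always be satisfied, by an exponential-time rule. Fairstein et al. [8] introduce a weaker axiom, Extended Justified Representation with Interactions (EJRI). Our rule satisfies EJRI for groups enlarged by the approximation factor. Our lower bounds concern FJR and the core, and we do not settle the complexity of EJRI itself.

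**The core.** Becker, Greger and Peters [3] compute a core committee for approval utilities with unit costs. For additive utilities, Skowron [20] proves that the core up to one project is nonempty, and Neoh and Teh [17] compute FJR up to one project in polynomial time. The exact versions of FJR and EJR are hard to achieve [2, 4].

For submodular utilities, Munagala et al. [16] compute a constant approximation in utility, up to one project. Theorem 3 shows that this does not extend to general interaction functions unless P = NP. For arbitrary monotone preferences, Jiang, Munagala and Wang [13] prove that a 32-approximation in budget shares exists. Song and Nguyen [21] improve the factor to 6.24. These general existence proofs work with lotteries over exponentially many outcomes. We know of no earlier polynomial-time core guarantee for non-concave interaction functions on large sets.

**Techniques.** Our outer loop is the iterated rounding of [13]. We replace its lottery by a list of fractional outcomes found by multiplicative weights [1], in the spirit of expected variational inequalities [22]. Rounding at a random scale, together with knapsack-cover inequalities [5], was used by Munagala, Shen and Wang [15] to *audit* the core under additive utilities. We draw one scale per cluster, and construct prices showing that this rounding serves any interaction function. Theorem 2 follows the subsampling idea of Mavrov, Munagala and Shen [14].

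Our main reduction superimposes tests at many scales, as do the integrality gap in [15] and the hardness proof for unique coverage [6]. It also uses a property of the repeated clause–variable game of the kind exploited by Håstad [11].

## 2 Preliminaries

An instance consists of:

- A set $P$ of $m$ projects with positive rational costs, and a budget $L>0$.
- A set $V$ of $n$ voters. Voter $i$ reports an approval set $v_i\subseteq P$ and a partition $\mathcal Z_i$ of $v_i$ into nonempty *interaction sets*.
- For each $Z\in\mathcal Z_i$, a non-decreasing *interaction function* $f_{iZ}:\{0,\dots,|Z|\}\to\mathbb Z_{\ge0}$ with $f_{iZ}(0)=0$. It is given as a table of binary numbers. Rational values can be scaled to integers.

An *outcome* is a set $W\subseteq P$ with $\mathrm{cost}(W)\le L$. We write $a=\max\{2,\max_i|v_i|\}$. Logarithms are to base 2, and $z_+=\max\{z,0\}$.

**Utilities.** Voter $i$ has utility
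$$u_i(W)=\sum_{Z\in\mathcal Z_i}f_{iZ}(|W\cap Z|).$$
We call her set $Z$ *concave* if $f_{iZ}$ is concave, that is, if its projects are substitutes. An instance has a *shared partition* if there is a partition $\mathcal Z$ of $P$ such that each $\mathcal Z_i$ consists of the nonempty sets $Z\cap v_i$ with $Z\in\mathcal Z$. This is the model of [8].

**Disagreement.** Join two projects if they lie in a common non-concave set of some voter. The connected components of this graph, including isolated projects, are the *clusters*. The *disagreement* $\Delta$ is the smallest positive integer such that no voter has more than $\Delta$ non-concave sets in one cluster.

With a shared partition, every cluster lies within one part, so $\Delta=1$. If all sets are concave, the clusters are single projects, and again $\Delta=1$.

**Example 1.** One voter regards $\{p_1,p_2\}$ and $\{p_3,p_4\}$ as complementary pairs. Another regards $\{p_2,p_3\}$ as a complementary pair. The four projects form one cluster, and $\Delta=2$. Additional voters who report only substitutes leave $\Delta$ unchanged, whatever their partitions are.

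## 3 Aggregation Algorithm

A *fractional outcome* is a vector $x\in\mathbb Q_{>0}^P$; its coordinates may exceed 1. For a vector $x$ and a set $H$, we write $x(H)=\sum_{p\in H}x_p$, and we let $\mathrm{cost}(x)=\sum_p\mathrm{cost}(p)x_p$. Fix
$$\lambda=32+8\lceil\log a\rceil,\qquad \rho=42+13\lceil\log a\rceil,\qquad \Lambda=512\Delta .$$

Given $x$, the rule computes a *target* utility and a *price vector* for each voter. Rounding $x$ will usually reach her target, while every set that exceeds her target is expensive at her prices. The rule then adjusts $x$ until the average total price of each project is not too large relative to its cost.

**Rounding.** The random set $R=R_0\cup R_1$ is the union of two independent samples.

- Each project $p$ joins $R_0$ independently with probability $\min\{1,\lambda x_p\}$.
- Let $s^*$ be the least positive integer with $2^{-s^*}\le\min_p x_p$. Each cluster $C$ independently draws a *scale* $\theta_C$. For $s=1,\dots,s^*$, it equals $2^{-s}$ with probability $2^{-s}$. With the remaining probability it equals $\infty$. Given the scales, each $p\in C$ joins $R_1$ independently. It does so with probability $\min\{1,5x_p/\theta_C\}$ if $5x_p/\theta_C\ge1/a$, and with probability 0 otherwise.

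**Example 2.** Suppose a voter needs both of two projects, each with a small value $x_p=z$. Then $R_0$ contains both with probability $\lambda^2z^2$. The common scale raises the probability to order $z$. If she instead needs any two of many projects, the independent choices at a suitable scale supply them.

**Prices for one interaction set.** Fix a voter and omit her index. For $Z\in\mathcal Z_i$ and $1\le k\le|Z|$, put
$$M(Z)=\sum_{p\in Z}\min\{1,x_p\},\qquad y_k(Z)=\min_{H\subseteq Z,\ |H|<k}\frac{x(Z\setminus H)}{k-|H|}.$$
Let $H_k$ attain this minimum. It can be found by sorting, since for each size it is best to put the largest coordinates into $H$.

We assign to $Z$ an integer *base level* $b_Z\le M(Z)$. For an integer $D\ge1$, the *truncated gain* is
$$g_Z^D(k)=\min\Big\{1,\ \frac{(f_Z(k)-f_Z(b_Z))_+}{D}\Big\}.$$
The base level, a price vector $\pi_Z^D$ and a random count $K_Z$ are defined as follows.

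- *$Z$ is non-concave.* Let $b_Z=\lfloor M(Z)\rfloor$, $K_Z=|R_1\cap Z|$, and
$$\pi_Z^D=\sum_{k=b_Z+1}^{|Z|}\frac{g_Z^D(k)-g_Z^D(k-1)}{k-|H_k|}\,\mathbf 1_{Z\setminus H_k}.$$

- *$Z$ is concave.* Let $K_Z=|R_0\cap Z|$ and $H=\{p\in Z:x_p\ge1\}$. If $H=Z$, let $b_Z=|Z|$ and $\pi_Z^D=0$. Otherwise let $s=x(Z\setminus H)$, $d=\max\{1,\lfloor s\rfloor\}$ and $k_1=|H|+d$. Note that $k_1\le|Z|$. Put
$$b_Z=|H|+\lfloor d/2\rfloor,\qquad \pi_Z^D=\frac{2g_Z^D(k_1)}{d}\,\mathbf 1_{Z\setminus H}.$$

**Targets.** Let $\pi^D=\sum_{Z\in\mathcal Z_i}\pi_Z^D$. Find an integer $D\ge0$ such that
$$\pi^{D+1}\cdot x\le\Lambda,\qquad\text{and either } D=0 \text{ or } \pi^{D}\cdot x>\Lambda. \tag{1}$$
Proposition 3 shows that binary search does this. The voter's target and price vector are
$$\beta_i=D+\sum_{Z\in\mathcal Z_i}f_Z(b_Z),\qquad \pi_i=\pi^{D+1}.$$

**Price-and-Round.** Start with $N=V$, $W=\varnothing$ and $B=L/(32\rho)$. Repeat the following *phase* until $N$ is empty, and then return $W$.

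1. Set $w_p=1$ for all $p$. For $t=1,\dots,m^2$, define
$$x_p^t=\frac{B}{\mathrm{cost}(p)}\Big(\frac{w_p}{w(P)}+\frac1m\Big).$$
Compute the target $\beta_i^t$ and prices $\pi_i^t$ of each $i\in N$ at $x^t$. Then multiply each $w_p$ by $1+\ell_p^t/m$, where
$$\ell_p^t=\frac{B\sum_{i\in N}\pi_{ip}^t}{\Lambda\,|N|\,\mathrm{cost}(p)}.$$
2. Let $\bar\beta_i$ be a median of $\beta_i^1,\dots,\beta_i^{m^2}$. Choose $t$ for which the set $I=\{i\in N:\beta_i^t\ge\bar\beta_i\}$ is largest.
3. Round $x^t$ to a set $R$ for the voters in $I$, using the deterministic procedure of Proposition 4.
4. Add $R$ to $W$. Remove from $N$ all voters with $u_i(R)\ge\bar\beta_i$, and multiply $B$ by $7/8$.

## 4 Proportionality

### 4.1 Proportionality with Interactions

For $\gamma\ge1$ and a nonempty $T\subseteq P$, a group $S\subseteq V$ *can $\gamma$-afford* $T$ if $|S|\ge\gamma n\,\mathrm{cost}(T)/L$.

**Definition 1 (approximate core [13]).** An outcome $W$ is in the *$\gamma$-core* if, whenever $S$ can $\gamma$-afford $T$, some $i\in S$ has $u_i(W)\ge u_i(T)$.

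An $(\alpha,T)$-cohesive group in the sense of [8] satisfies $u_i(T)\ge\alpha(T)$ for all its members, as one sees by summing marginal utilities. Hence a $\gamma$-core outcome gives the EJRI guarantee to every cohesive group that can $\gamma$-afford its set $T$.

We also consider two weaker requirements.

**Definition 2.** Let $\gamma,\kappa\ge1$. An outcome $W$ is in the *$(\gamma,\kappa)$-core up to one cluster* if, whenever $S$ can $\gamma$-afford $T$, there are $i\in S$ and a cluster $C$ with
$$\kappa\cdot u_i\big(W\cup(T\cap C)\big)\ge u_i(T).$$
It satisfies *$(\gamma,\kappa)$-FJR up to one cluster* if this holds with $\min_{j\in S}u_j(T)$ on the right-hand side.

With a shared partition, the added projects come from one part. With substitutes, at most one project is added.

### 4.2 Proportionality of Price-and-Round

**Theorem 1.** *On every instance, Price-and-Round runs in deterministic polynomial time and returns an outcome in the $\Gamma$-core, where $\Gamma=1344\Lambda\rho=O(\Delta\log a)$.*

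We analyze the rounding first, then the prices, and finally the phases.

**Proposition 1.** *Fix $x$, and let $Z$ be an interaction set of some voter.*

1. *$\Pr[p\in R]\le\rho x_p$ for every project $p$.*
2. *If $k\le M(Z)$ is an integer, then $\Pr[|R_0\cap Z|<k]\le1/(16a)$.*
3. *If $Z$ is non-concave and $k$ is an integer with $M(Z)<k\le|Z|$, then $\Pr[|R_1\cap Z|\ge k]\ge y_k(Z)/4$.*

*Proof.* (1) The scales $\theta\le5x_p$ have total probability at most $10x_p$. There are at most $\lceil\log a\rceil$ scales in $(5x_p,5ax_p]$, and each contributes $\theta\cdot5x_p/\theta=5x_p$ to $\Pr[p\in R_1]$. Larger scales contribute nothing. Adding $\Pr[p\in R_0]\le\lambda x_p$ gives the bound.

(2) The set $H=\{p\in Z:\lambda x_p\ge1\}$ is always contained in $R_0$. We may therefore assume that $d=k-|H|\ge1$. Since $x(Z\setminus H)\ge M(Z)-|H|\ge d$, the count $|R_0\cap(Z\setminus H)|$ has mean $\mu\ge\lambda d\ge2d$. By the Chernoff bound, it is below $d$ with probability at most $e^{-\mu/8}\le e^{-\lambda/8}\le1/(16a)$.

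(3) Taking $H=\{p\in Z:x_p\ge1\}$ in the definition of $y_k=y_k(Z)$ shows that $y_k<1$. Also $y_k\ge\min_px_p$, because $|Z\setminus H|\ge k-|H|$ for every $H$. Thus the largest power of two $\theta\le y_k$ is a possible scale. The cluster containing $Z$ draws it with probability $\theta>y_k/2$.

Condition on this scale. The set $H=\{p\in Z:5x_p\ge\theta\}$ is then contained in $R_1$, so we may assume that $d=k-|H|\ge1$. By the definition of $y_k$,
$$\sum_{p\in Z\setminus H}\frac{5x_p}{\theta}\ge5d .$$
The terms below $1/a$ sum to less than 1, since $|Z|\le a$. Hence $|R_1\cap(Z\setminus H)|$ is a sum of independent indicators with mean $\mu\ge4d$. By Chebyshev's inequality, it is below $d$ with probability at most $16/(9\mu)<1/2$. ∎

The next proposition connects the two sides of the construction. The price of any set is at least the gain it provides. At the same time, rounding turns a constant fraction of the price of $x$ into expected gain.

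**Proposition 2.** *For every interaction set $Z$, every $D\ge1$ and every $T\subseteq P$,*
$$\pi_Z^D(T)\ge g_Z^D(|T\cap Z|)\qquad\text{and}\qquad \mathbb E\big[g_Z^D(K_Z)\big]\ge\tfrac18\,\pi_Z^D\cdot x .$$

*Proof.* Write $g=g_Z^D$, $\pi=\pi_Z^D$ and $b=b_Z$. The function $g$ is non-decreasing and vanishes on $\{0,\dots,b\}$.

Suppose that $Z$ is non-concave. If $|T\cap Z|\ge k$, then $|T\cap(Z\setminus H_k)|\ge k-|H_k|$. So the $k$-th term of $\pi$ charges $T$ at least $g(k)-g(k-1)$. Summing over $k$ proves the first inequality. By Proposition 1(3),
$$\pi\cdot x=\sum_{k>b}\big(g(k)-g(k-1)\big)\,y_k(Z)\le4\sum_{k>b}\big(g(k)-g(k-1)\big)\Pr[K_Z\ge k]=4\,\mathbb E[g(K_Z)].$$

Now suppose that $Z$ is concave. The case $H=Z$ is trivial, so assume $H\ne Z$. We claim that
$$g(k)\le\frac{2g(k_1)}d\,(k-|H|)\qquad\text{for all }k>b.$$
For $b<k\le k_1$, this follows from $g(k)\le g(k_1)$ and $k-|H|>d/2$. For $k>k_1$, we use that $g$ is concave on $\{b,\dots,|Z|\}$ with $g(b)=0$. This gives $g(k)\le g(k_1)(k-b)/(k_1-b)$, where $k_1-b\ge d/2$ and $k-b\le k-|H|$. The claim implies the first inequality, because $|T\cap(Z\setminus H)|\ge|T\cap Z|-|H|$.

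For the second inequality, note that $\pi\cdot x=2g(k_1)s/d$. There are two cases.

- If $s\ge1$, then $s/d<2$ and $k_1\le M(Z)$. By Proposition 1(2), $\Pr[K_Z\ge k_1]\ge1/2$.
- If $s<1$, then $d=1$. The sample $R_0$ contains $H$, and it contains a further project of $Z$ with probability at least $1-e^{-s}\ge s/2$.

In both cases, $\mathbb E[g(K_Z)]\ge g(k_1)\Pr[K_Z\ge k_1]\ge\pi\cdot x/8$. ∎

**Proposition 3.** *The target $\beta_i$ and the prices $\pi_i$ can be computed in time polynomial in the sizes of the instance and of $x$. They satisfy $\pi_i\cdot x\le\Lambda$, and $\pi_i(T)\ge1$ for every $T$ with $u_i(T)>\beta_i$.*

*Proof.* Proposition 2 gives $\pi^D\cdot x\le8u_i(P)/D$, which is less than $\Lambda$ at $D=u_i(P)+1$. Run binary search between $0$ and $u_i(P)+1$. Keep an upper endpoint with $\pi^D\cdot x\le\Lambda$, and a lower endpoint that is either 0 or has $\pi^D\cdot x>\Lambda$. The search ends with an integer $D$ satisfying (1).

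Suppose that $u_i(T)>\beta_i$. Utilities are integers, so
$$\sum_Z\big(f_Z(|T\cap Z|)-f_Z(b_Z)\big)_+\ge D+1 .$$
Therefore $\sum_Zg_Z^{D+1}(|T\cap Z|)\ge1$, and Proposition 2 gives $\pi_i(T)\ge1$. ∎

**Proposition 4.** *Given $x$ and a nonempty set $I$ of voters, one can deterministically find in polynomial time a set $R$ with $\mathrm{cost}(R)\le2\rho\,\mathrm{cost}(x)$, such that $u_i(R)\ge\beta_i$ for at least half of the voters in $I$.*

*Proof.* Fix $i\in I$, and let $D$ be her integer from (1). If $D\ge1$, put $G=\sum_Zg_Z^D(K_Z)$ and $\mu=\mathbb E[G]$. By (1) and Proposition 2, $\mu\ge\Lambda/8=64\Delta$.

Divide the terms of $G$ into groups. Each concave set forms its own group, and the non-concave sets are grouped by cluster. The group sums are independent and lie in $[0,\Delta]$. The variance of each is thus at most $\Delta$ times its mean, so $\mathrm{Var}(G)\le\Delta\mu$.

Define the penalty
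$$\Phi_i=\big|\{Z\in\mathcal Z_i:|R_0\cap Z|<b_Z\}\big|+\frac{4(G-\mu)^2}{\mu^2},$$
where the second term is omitted if $D=0$. The voter has at most $a$ sets, so Proposition 1(2) gives
$$\mathbb E[\Phi_i]\le\tfrac1{16}+\tfrac1{16}=\tfrac18 .$$

Suppose that $\Phi_i<1$. Then all her base levels are reached, which proves $u_i(R)\ge\beta_i$ if $D=0$. If $D\ge1$, we also have $G>\mu/2\ge1$, and so
$$u_i(R)\ge\sum_Zf_Z(\max\{b_Z,K_Z\})\ge\sum_Zf_Z(b_Z)+DG\ge\beta_i .$$

By Proposition 1(1), the random variable
$$\Psi=\frac{\mathrm{cost}(R)}{2\rho\,\mathrm{cost}(x)}+\frac2{|I|}\sum_{i\in I}\Phi_i$$
has mean at most $3/4$. Any realization with $\Psi<1$ has the required properties.

We find such a realization by the method of conditional expectations. Fix the scales one at a time, and then the individual choices of projects. After expanding the squares, each term of $\Psi$ depends on one project, on one count, or on the counts of two disjoint sets. It therefore involves at most two scales, whose $O((s^*)^2)$ joint values we enumerate. Given these scales, the counts are independent sums of independent indicators, and dynamic programming gives their distributions. All conditional expectations can thus be computed exactly in polynomial time. ∎

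**Proposition 5.** *Consider a phase that starts with voters $N$ and parameter $B$. It buys a set of cost at most $4\rho B$ and removes at least $|N|/4$ voters. Moreover, for every $T\subseteq P$,*
$$\big|\{i\in N:u_i(T)>\bar\beta_i\}\big|\le6\Lambda|N|\,\frac{\mathrm{cost}(T)}B. \tag{2}$$

*Proof.* In round $t$, before the weights are updated, Proposition 3 gives
$$\sum_p\Big(\frac{w_p}{w(P)}+\frac1m\Big)\ell_p^t=\frac{\sum_{i\in N}\pi_i^t\cdot x^t}{\Lambda|N|}\le1 .$$
Hence $0\le\ell_p^t\le m$, and the update multiplies $w(P)$ by at most $1+1/m$. After $m^2$ rounds, $w(P)\le me^m$.

Since $1+z\ge2^z$ on $[0,1]$, the final weight of $p$ is at least $2^{\sum_t\ell_p^t/m}$. It follows that $\sum_t\ell_p^t\le m(\log m+m\log e)\le3m^2$. Summing over $p\in T$, we obtain
$$\frac1{m^2}\sum_t\sum_{i\in N}\pi_i^t(T)\le3\Lambda|N|\,\frac{\mathrm{cost}(T)}B .$$
A voter with $u_i(T)>\bar\beta_i$ has $u_i(T)>\beta_i^t$ in at least half of the rounds. In those rounds $\pi_i^t(T)\ge1$. This proves (2).

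Every voter also has $\beta_i^t\ge\bar\beta_i$ in at least half of the rounds. By averaging, the set chosen in Step 2 satisfies $|I|\ge|N|/2$. Since $\mathrm{cost}(x^t)=2B$, the remaining claims follow from Proposition 4. ∎

*Proof of Theorem 1.* In phase $j=0,1,\dots$, we have $|N|\le(3/4)^jn$ and $B=(7/8)^jL/(32\rho)$. There are $O(1+\log n)$ phases. Their total cost is at most $4\rho\cdot8\cdot L/(32\rho)=L$.

Fix a nonempty $T$. A voter who strictly prefers $T$ to $W$ satisfies $u_i(T)>\bar\beta_i$ in the phase that removes her. By (2), the number of such voters is strictly less than
$$6\Lambda\cdot32\rho\cdot\frac{n\,\mathrm{cost}(T)}L\sum_{j\ge0}\Big(\frac67\Big)^j=\Gamma\,\frac{n\,\mathrm{cost}(T)}L .$$
Thus $W$ is in the $\Gamma$-core.

It remains to bound the sizes of the numbers. Each price is built from values of $f_{iZ}$, an integer at most $u_i(P)+1$, and integers at most $a$. Its bit length is polynomial in the input size, *independently of $x$*. The same then holds for every $\ell_p^t$. Each weight is a product of at most $m^2$ factors $1+\ell_p^t/m$, so the weights and the vectors $x^t$ have polynomial bit length too. ∎

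### 4.3 Trading Budget Shares for Utility

**Theorem 2.** *If $\gamma,\kappa\ge1$ and $\gamma\kappa\ge16\Gamma$, then every outcome in the $\Gamma$-core is in the $(\gamma,\kappa)$-core up to one cluster. In particular, this holds for the outcome of Price-and-Round.*

*Proof.* The claim is immediate if $\gamma\ge\Gamma$, so assume $\kappa>16$. Suppose that $S$ and $T$ violate Definition 2. For $i\in S$, put $M_i=\max_Cu_i(W\cup(T\cap C))$, so that $u_i(T)>\kappa M_i$. Form $T'$ by keeping each set $T\cap C$ independently with probability $8/\kappa$.

View $u_i(T')$ as a function $F$ of the collection $\mathcal C$ of kept clusters. A non-concave set lies within one cluster, so it contributes an additive function. A concave set contributes a concave function of a nonnegative additive function. Hence $F$ is monotone and submodular, and its marginals are at most $M_i$.

Submodularity gives $\mu:=\mathbb E[F]\ge(8/\kappa)u_i(T)>8M_i$. It also gives $\sum_{C\in\mathcal C}(F(\mathcal C)-F(\mathcal C\setminus\{C\}))\le F(\mathcal C)$. By the Efron–Stein inequality,
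$$\mathrm{Var}(F)\le\mathbb E\sum_{C\in\mathcal C}\big(F(\mathcal C)-F(\mathcal C\setminus\{C\})\big)^2\le M_i\mu .$$
Chebyshev's inequality now yields $\Pr[u_i(T')\le M_i]\le M_i\mu/(\mu-M_i)^2<1/2$.

Since $u_i(W)\le M_i$, the expected number of voters who strictly prefer $T'$ to $W$ exceeds $|S|/2\ge\gamma n\,\mathrm{cost}(T)/(2L)$. Since $W$ is in the $\Gamma$-core, this expectation is at most $(8/\kappa)\,\Gamma n\,\mathrm{cost}(T)/L$. Therefore $\gamma\kappa<16\Gamma$, a contradiction. ∎

## 5 Worst-Case Analysis

We now prove lower bounds for FJR up to one cluster, the weakest requirement defined above. An outcome satisfying it always exists [18], so the obstacle is purely computational.

### 5.1 General Interactions

**Theorem 3.** *There are absolute constants $c,\varepsilon>0$ with the following property. Fix integers $\Delta_0\ge1$ and $a_0\ge(2\Delta_0)^c$, and numbers $\gamma,\kappa\ge1$ with $\gamma\kappa\le\varepsilon\Delta_0\log a_0$. Unless P = NP, no polynomial-time rule satisfies $(\gamma,\kappa)$-FJR up to one cluster on all instances with $\Delta\le\Delta_0$ and $a\le a_0$.*

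*This holds even with unit costs and a single interaction function of the form $f(k)=\mathbf 1[k\ge q]$. For $\Delta_0=1$, it holds with a shared partition.*

**The starting problem.** Take a 3-CNF formula in which every clause has three distinct variables and every variable occurs in exactly five clauses. For $t\ge1$, its repeated clause–variable game is defined as follows.

- $U$ is the set of $t$-tuples of clauses, and $Y$ is the set of $t$-tuples of variables.
- Vertices $\xi\in U$ and $\eta\in Y$ are adjacent if, in every coordinate, the variable occurs in the clause. The graph is biregular, and each $\eta$ has $q=5^t$ neighbors.
- A label of $\xi$ chooses a satisfying assignment for each of its clauses. We identify these labels with $\Sigma=[7]^t$. A label of $\eta$ is an element of $\{0,1\}^t$.
- The map $\psi_{\xi\eta}:\Sigma\to\{0,1\}^t$ restricts a label to the variables of $\eta$. An edge is satisfied if $\psi_{\xi\eta}$ maps the label of $\xi$ to the label of $\eta$.

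We use the following result of Feige [9, Section 2], which relies on Raz's parallel repetition theorem [19]. There is an absolute constant $\alpha>0$ for which it is NP-hard to distinguish two kinds of such formulas.

- **YES:** For every $t$, some labeling satisfies all edges.
- **NO:** For every $t$, every labeling satisfies at most a $2^{-\alpha t}$ fraction of the edges.

For $X\subseteq U\times\Sigma$, write $\ell(X)=|X|/|U|$ and
$$A_\eta(\omega)=\frac1q\big|\{(\xi,\sigma)\in X:\ \xi\sim\eta,\ \psi_{\xi\eta}(\sigma)=\omega\}\big|,\qquad A_\eta^*=\max_\omega A_\eta(\omega).$$

An interaction function only counts projects. It cannot distinguish agreeing labels of many vertices from many labels of a single vertex. The next proposition bounds both at once.

**Proposition 6.** *There is an absolute constant $\delta\in(0,1]$ such that, in the NO case, every $X$ satisfies*
$$\mathbb E_\eta[A_\eta^*]\le2\cdot2^{-\delta t}\,(1+\ell(X)).$$

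*Proof.* Let $\omega_\eta$ attain $A_\eta^*$, and let $X_\xi=\{\sigma:(\xi,\sigma)\in X\}$. The left-hand side is the mean, over a uniformly random edge, of
$$n_{\xi\eta}=|X_\xi\cap\psi_{\xi\eta}^{-1}(\omega_\eta)|.$$
Put $J=2^{\alpha t/2}$.

First consider the vertices with $|X_\xi|\le J$. Label each of them by a uniformly random member of $X_\xi$, or arbitrarily if $X_\xi$ is empty. Label each $\eta$ by $\omega_\eta$. An edge at such a vertex is satisfied with probability at least $n_{\xi\eta}/J$. These vertices therefore contribute at most $J\cdot2^{-\alpha t}=2^{-\alpha t/2}$ to the mean.

Now fix $\xi$ with $|X_\xi|>J$. Choose a constant $\nu\in(0,1)$ with $(6e/\nu)^\nu\le2^{\alpha/4}$. At most $(6e/\nu)^{\nu t}\le2^{\alpha t/4}$ labels lie within Hamming distance $\nu t$ of a given label.

A random neighbor of $\xi$ picks one of three variables independently in each coordinate. Hence two labels at distance $d$ have the same restriction with probability at most $(2/3)^d$. The number of ordered pairs in $X_\xi$ with the same restriction is at least $n_{\xi\eta}^2$. Averaging over the neighbors of $\xi$ gives
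$$\mathbb E_\eta[n_{\xi\eta}^2]\le|X_\xi|\,2^{\alpha t/4}+|X_\xi|^2(2/3)^{\nu t}\le2|X_\xi|^2\,2^{-2\delta t},$$
where $\delta=\min\{1,\ \alpha/8,\ (\nu/2)\log(3/2)\}$. By Jensen's inequality, $\mathbb E_\eta[n_{\xi\eta}]\le\sqrt2\cdot2^{-\delta t}|X_\xi|$. Averaging over $\xi$ and adding the first contribution proves the claim. ∎

**Tests.** In the construction, $\Delta$ denotes a power of two that will bound the disagreement. Let $h\ge1$ be an integer, and put
$$K=\Delta2^h,\qquad Q=\sum_{s=1}^h2^s,\qquad t=\lceil\delta^{-1}\log(8K\Delta)\rceil=O(\log K).$$
A random *test* consists of:

- a uniformly random vertex $\eta\in Y$;
- an index $s\in[h]$, chosen with probability $2^s/Q$;
- a hash function $H:\{0,1\}^t\to[\Delta2^s]$ with uniform, pairwise independent values.

For $H$ we take the first $\log(\Delta2^s)\le t$ bits of a random affine map over $\mathbb F_{2^t}$. A test is thus a uniform element of a multiset of size $|Y|\,Q\,4^t$. It defines $\Delta$ disjoint sets
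$$Z_j=\{(\xi,\sigma):\ \xi\sim\eta,\ H(\psi_{\xi\eta}(\sigma))=j\},\qquad j\in[\Delta].$$
A set $X$ *passes* the test if $|X\cap Z_j|\ge q$ for some $j\in[\Delta]$.

**Proposition 7.** *In the YES case, there is a set $X^*$ of size $|U|$ that passes with probability $h/Q$ and meets at most one set $Z_j$ of each test. In the NO case, every $X$ passes with probability at most $5(1+\ell(X))/(\Delta Q)$.*

*Proof.* In the YES case, let $X^*$ consist of the pairs $(\xi,\sigma_\xi)$ of a satisfying labeling. Its $q$ pairs adjacent to $\eta$ all have the same restriction, and hence the same hash value. Given $s$, this value lies in $[\Delta]$ with probability $2^{-s}$. So $X^*$ passes with probability $\sum_s(2^s/Q)2^{-s}=h/Q$.

In the NO case, fix $\eta$ and put $\ell_\eta=\sum_\omega A_\eta(\omega)$. By biregularity, $\mathbb E_\eta[\ell_\eta]=\ell(X)$. The indices $s$ with $\Delta2^s\le2\ell_\eta$ have total probability at most $4\ell_\eta/(\Delta Q)$.

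For any other $s$ and any $j$, consider
$$\frac{|X\cap Z_j|}q=\sum_\omega A_\eta(\omega)\,\mathbf 1[H(\omega)=j].$$
Its mean is $\ell_\eta/(\Delta2^s)<1/2$. By pairwise independence, its variance is at most $A_\eta^*\ell_\eta/(\Delta2^s)\le A_\eta^*/2$. By Chebyshev's inequality, it reaches 1 with probability at most $2A_\eta^*$.

Take a union bound over $j$ and average over $\eta$. Using $\Delta Q\le2K$, Proposition 6 and the choice of $t$, we get
$$Q\cdot\Pr[X\text{ passes}]\le\frac{4\ell(X)}\Delta+4K\,\mathbb E_\eta[A_\eta^*]\le\frac{5(1+\ell(X))}\Delta. \qquad ∎$$

*Proof of Theorem 3.* Suppose first that $\gamma$ and $\kappa$ are integers with
$$\gamma\kappa\le\Delta h/540. \tag{3}$$
Let $r=\lceil8\kappa Q/h\rceil\le9\kappa Q/h$. We build the following instance.

- The projects are $r$ disjoint copies of $U\times\Sigma$, each project of cost 1.
- The budget is $L=2\gamma r|U|$.
- There is one voter for each $r$-tuple of tests from the multiset above. In each copy, her interaction sets are the nonempty sets $Z_j$ of her test for that copy.
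- Every interaction function is $f(k)=\mathbf 1[k\ge q]$.

Every cluster lies within one copy, so the disagreement is at most $\Delta$. If $\Delta=1$, the copies form a shared partition. A voter approves at most $rq7^t\le K^{c_1}$ projects, for an absolute constant $c_1$. For fixed parameters, the construction takes polynomial time.

*NO case.* Let $W$ be any outcome. The values of $\ell(\cdot)$ on its $r$ copies sum to at most $2\gamma r$. By Proposition 7 and a union bound, the fraction of voters with positive utility is at most
$$\frac{5r(1+2\gamma)}{\Delta Q}\le\frac{135\gamma\kappa}{\Delta h}\le\frac14 .$$

*YES case.* Let $T$ consist of $X^*$ in every copy. Then $\mathrm{cost}(T)=L/(2\gamma)$, so any $n/2$ voters can $\gamma$-afford $T$. For a random voter, $u_i(T)$ is binomial with mean $\mu=rh/Q\ge8\kappa$. Therefore
$$\Pr[u_i(T)\le\kappa]\le\frac{\mu}{(\mu-\kappa)^2}<\frac14 .$$

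Suppose that an outcome $W$ gives positive utility to at most $n/4$ voters. Then the group
$$S=\{i:\ u_i(W)=0,\ u_i(T)>\kappa\}$$
has at least $n/2$ members. For $i\in S$ and any cluster $C$, the set $T\cap C$ meets at most one of her interaction sets. Thus
$$\kappa\,u_i\big(W\cup(T\cap C)\big)\le\kappa<\min_{j\in S}u_j(T),$$
and $W$ violates $(\gamma,\kappa)$-FJR up to one cluster.

A rule satisfying the axiom therefore gives positive utility to more than $n/4$ voters in the YES case, and to at most $n/4$ in the NO case. Counting these voters distinguishes the two cases.

It remains to choose the parameters. Let $c=2c_1$, let $\Delta$ be the largest power of two that is at most $\Delta_0$, and let $h=\lfloor(\log a_0)/c\rfloor\ge1$. Then
$$K^{c_1}=\Delta^{c_1}2^{hc_1}\le a_0\qquad\text{and}\qquad \Delta h\ge\frac{\Delta_0\log a_0}{4c}.$$
Rounding $\gamma$ and $\kappa$ up to integers only weakens the axiom, and multiplies their product by at most 4. Hence (3) holds if $\varepsilon=1/(8640c)$. ∎

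**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$, no polynomial-time rule satisfies $(2^{\log^{1-\varepsilon}m},1)$-FJR up to one cluster on all instances with voter-specific partitions.*

*Proof.* For a formula of size $z$, use the same construction with $h=\kappa=1$, $\Delta=2^{\lceil\log^bz\rceil}$ and $\gamma=\lfloor\Delta/540\rfloor$, where $b$ is a constant. Now $r=16$ and $t=O(\log^bz)$. The instance has size $2^{O(\log^{b+1}z)}$ and can be built within such time. If $(b+1)(1-\varepsilon)<b$, then $\gamma\ge2^{\log^{1-\varepsilon}m}$ for all large $z$. ∎

### 5.2 Substitutes

For substitutes, a constant loss in utility is achievable up to one project [16]. Without a loss in utility, the logarithm in Theorem 1 is needed here as well.

**Theorem 4.** *There is $\varepsilon>0$ such that, unless P = NP, no polynomial-time rule satisfies $(\gamma,1)$-FJR up to one cluster for $\gamma=\max\{1,\varepsilon\log m\}$. This holds even with a shared partition, unit costs and the interaction function $f(k)=\min\{k,1\}$.*

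*Proof.* For some constant $c_2>0$, it is NP-hard to approximate Set Cover with $n_0$ elements and $m_0$ sets within a factor $c_2\log(n_0+m_0)$ [7]. Take such an instance, in which every element lies in some set. Let $k$ be its optimum; the reduction tries all values $k\le m_0$.

Choose a prime $r\in[16n_0,32n_0]$ and a map $e$ from $\mathbb F_r$ to the elements, such that each element has at least 16 preimages. The projects are $r$ copies of the set family, indexed by $j\in\mathbb F_r$. The copies form the shared partition. There is one voter for each $(b,b')\in\mathbb F_r^2$. In copy $j$, she approves the sets that contain $e(b+b'j)$. The budget is $L=2\lceil\gamma\rceil rk$.

Let $T$ contain an optimal cover in every copy. It gives every voter utility $r$, and any $n/2$ voters can $\gamma$-afford it.

Let $W$ satisfy the axiom. At least half of the copies contain at most $4\lceil\gamma\rceil k$ projects of $W$. Suppose that $W$ is not a cover in any of these copies, and fix an uncovered element in each.

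For a random voter, the values $b+b'j$ are uniform and pairwise independent. The number of these copies in which she is assigned the fixed element has mean $\mu\ge8$ and variance at most $\mu$. It is at most 1 with probability at most $\mu/(\mu-1)^2<1/2$.

So at least half of the voters have $u_i(W)\le r-2$. Clusters are single projects, and adding one project leaves their utility below $r$. This contradicts the axiom.

Some copy of $W$ is therefore a cover of size at most $4\lceil\gamma\rceil k$. Since $m\le32n_0m_0$, for small enough $\varepsilon$ this approximates Set Cover within $c_2\log(n_0+m_0)$ on all large instances. ∎

## 6 Conclusion and Future Work

We gave a polynomial-time rule that approximates the core for arbitrary interaction functions and voter-specific partitions. Unless P = NP, its factor $O(\Delta\log a)$ is optimal up to a constant when $a$ is at least a fixed polynomial in $\Delta$.

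The bounds also say something about ballot design. If the organizer fixes the partition, voters may report any non-decreasing functions, and the factor is logarithmic. If voters choose their own sets of substitutes, it remains logarithmic. If they also choose their own non-concave sets, a further loss linear in their disagreement is unavoidable in the worst case, within the range of Theorem 3.

Several questions remain. Our constants are far from practical, and it would be valuable to find a simpler rule with small ones. The lower bound does not cover ballots that are short relative to $\Delta$. Finally, the groups in our reductions are not required to agree on individual projects. The weaker axiom EJRI, which does require such agreement, may admit a better factor for general interactions.
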